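\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator*{\essinf}{ess\,inf}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[One TD step suffices for mirror descent actor-critic]{One temporal difference step suffices for mirror descent actor-critic in general spaces: stability and linear convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study policy mirror descent with a linear temporal difference (TD) critic for entropy regularised MDPs on Polish state and action spaces, in the population setting and under $Q^\pi_\tau$-realisability. The known linear rate for this scheme needs a concentrability assumption and a number of TD steps that grows linearly with the iteration. We remove both requirements. For every discount factor, one TD step per policy update gives stability without timescale separation. The last iterate then converges linearly, uniformly over states, if the ratio of the actor and critic step sizes is below a constant. A fixed number of TD steps gives linear convergence for every admissible actor step size. Two examples complement these results: the condition on the ratio is sharp up to a problem dependent constant, and without realisability the scheme can diverge however many TD steps are taken.
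\end{abstract}

\maketitle

\section{Introduction}
Actor-critic methods solve a reinforcement learning problem by running two recursions together. The critic estimates the state-action value function of the current policy, usually by temporal difference (TD) learning, and the actor uses the estimate to improve the policy. For entropy regularised Markov decision processes (MDPs) a natural actor is policy mirror descent, which converges linearly when the value function is known exactly \cite{cen,lan,fisher}.

In practice the critic takes only a few steps before the policy changes, so it follows a moving target. General action spaces add a second difficulty. The relative entropy of the policy is part of that target and has no a priori bound, so a large critic and a concentrated policy may reinforce each other. This paper shows that, under realisability, neither difficulty calls for a growing number of TD steps.

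\subsection{Related works}
The closest work is by Zorba, \v{S}i\v{s}ka and Szpruch \cite{zss}, whose algorithms and assumptions we adopt without change. They treat a continuous-time version in \cite{zssflow}. Write $h$ and $\lambda$ for the critic and actor step sizes, $\gamma$ for the discount factor, and $M(n)$ for the number of TD steps before the $n$-th policy update.

For $M(n)=1$ and general action spaces, \cite[Theorem 3.4]{zss} gives stability under a condition which forces $\gamma<0.11$. The corresponding error bound \cite[Theorem 3.7]{zss} is $C((nh)^{-1/2}+\lambda/h)$ for the best iterate, and does not vanish for fixed step sizes. For general $\gamma$, stability and a best-iterate rate $\mathcal O(1/n)$ are obtained with $M(n)$ of order $\log n$ \cite[Theorems 4.4 and 4.5]{zss}. The linear rate \cite[Theorem 4.6]{zss} needs $M(n)$ of order $n$ and a bounded concentrability coefficient. It thus uses of order $\log^2(1/\epsilon)$ TD steps to reach accuracy $\epsilon$.

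More is known for finite MDPs with a tabular critic. Single-loop linear rates were proved in \cite{cengames} for small actor steps, and by Chen, Li, Sun and Wei \cite{clsw} for every actor step. The critic in \cite{clsw} is a Bellman update with fixed diagonal weights, which preserves the pointwise order. The critic studied here uses features and policy dependent weights, and Theorem \ref{thm:cycle} shows that convergence for every actor step then fails. Sample-based analyses of related schemes include \cite{hamza,labbi,smallgain}. Oscillations are known to occur with a misspecified critic \cite{young} and in Monte Carlo optimistic policy iteration with non-uniform updates \cite{ychen}. In our example the critic is on-policy and exactly realisable.

We borrow three tools. The one-step analysis of the actor starts from the three point identity, as in \cite{lan,xiao,zss}. The auxiliary distribution that replaces concentrability is taken from \cite{clsw}. Our TD contraction estimate refines the usual $L^2$ argument \cite{tvr,bhandari,zss}.

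\subsection{Contributions}
The following results hold for every $\gamma\in(0,1)$, $h\in(0,1]$ and $\lambda\in(0,1/\tau]$, where $\tau$ is the regularisation parameter.
\begin{itemize}
\item The scheme is stable for every schedule $M(n)\geq1$ (Theorems \ref{thm:stable} and \ref{thm:stableM}). This answers the question in \cite[Section 4]{zss} on the least number of TD steps needed for stability. Realisability can be replaced by a mild condition on the transition kernel, but cannot simply be dropped (Theorem \ref{thm:diverge}).
\item With $M(n)=1$ and $\lambda/h$ below a constant, the value function, the policy and the critic all converge linearly in the last iterate, without concentrability (Theorem \ref{thm:main}). Accuracy $\epsilon$ therefore costs $\mathcal O(\log(1/\epsilon))$ TD steps. For small $\lambda/h$ the value gap is $\mathcal O((1-\tau\lambda)^{2n})$, which in general even an exact critic cannot improve (Theorem \ref{thm:rate}).
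\item An explicit constant number of TD steps gives linear convergence for all $\lambda\in(0,1/\tau]$ (Theorem \ref{thm:mainM}).
\end{itemize}
We also construct a two-state MDP on which the scheme with $M$ TD steps converges globally when $\lambda/(Mh)$ is below one constant, and can oscillate forever when it is above another (Theorem \ref{thm:cycle}).

\subsection{Entropy regularised Markov Decision Processes}
Notation is collected in Appendix \ref{app:notation}. Let $S$ and $A$ be Polish spaces, $P\in\mathcal P(S|S\times A)$ a transition kernel and $c\in B_b(S\times A)$ a cost. Fix $\gamma\in(0,1)$, $\tau>0$ and a reference measure $\mu\in\mathcal P(A)$. The value functions of a policy $\pi\in\mathcal P(A|S)$ are
\[
V^\pi_\tau(s)=\mathbb E^\pi_s\sum_{k=0}^\infty\gamma^k\Big(c(s_k,a_k)+\tau\KL(\pi|\mu)(s_k)\Big),\qquad Q^\pi_\tau=c+\gamma PV^\pi_\tau .
\]
Put $V^*_\tau=\inf_\pi V^\pi_\tau$ and $Q^*_\tau=c+\gamma PV^*_\tau$.

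\begin{definition}[Admissible policies]
The class $\Pi_\mu$ consists of the policies $\pi\propto e^f\mu$ with $f\in B_b(S\times A)$.
\end{definition}

The policy $\pi^*\propto e^{-Q^*_\tau/\tau}\mu$ is admissible and optimal, see Theorem \ref{thm:dpp}. For $\pi\in\Pi_\mu$ the soft advantage function is $A^\pi_\tau=Q^\pi_\tau+\tau\log\frac{d\pi}{d\mu}-V^\pi_\tau$, and $Q^\pi_\tau$ is the fixed point of
\[
\mathrm T^\pi_\tau f=c+\gamma P^\pi f+\gamma\tau P\KL(\pi|\mu).
\]

\section{Mirror Descent and Temporal Difference}\label{sec:md}
Fix a measurable feature map $\phi:S\times A\to\mathbb R^N$ and a measure $\beta\in\mathcal P(S\times A)$. The critic is $Q_\theta=\inner{\theta}{\phi}$, and $\mathcal F=\{Q_\theta:\theta\in\mathbb R^N\}$.

\begin{definition}
For $\pi\in\Pi_\mu$ and $\theta\in\mathbb R^N$, the mirror descent step of size $\lambda$ is the policy
\begin{equation}\label{eq:md}
\mathrm{MD}(\pi,\theta)\propto\Big(\frac{d\pi}{d\mu}\Big)^{1-\tau\lambda}e^{-\lambda Q_\theta}\mu .
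\end{equation}
\end{definition}
At each state it minimises $m\mapsto\int_A(Q_\theta+\tau\log\frac{d\pi}{d\mu})\,dm+\lambda^{-1}\KL(m|\pi(\cdot|s))$. This is the statewise form of the update analysed in \cite{zss}.

\begin{definition}
With $d^\pi_\beta$ the state-action occupancy measure, the TD semi-gradient is
\[
g(\theta,\pi)=\int(Q_\theta-\mathrm T^\pi_\tau Q_\theta)\phi\,\mathrm dd^\pi_\beta=G_\pi\theta-b_\pi,
\]
where
\[
G_\pi=\int\phi\,(\phi-\gamma P^\pi\phi)^\top\mathrm dd^\pi_\beta,\qquad b_\pi=\int\big(c+\gamma\tau P\KL(\pi|\mu)\big)\phi\,\mathrm dd^\pi_\beta .
\]
\end{definition}

The next three assumptions are those of \cite{zss}.
\begin{assumption}\label{as:eig}
The smallest eigenvalue $\lambda_\beta$ of $\int\phi\phi^\top d\beta$ is positive.
\end{assumption}
\begin{assumption}\label{as:phi}
The features satisfy $|\phi|_2\leq1$ on $S\times A$.
\end{assumption}
\begin{assumption}[$Q^\pi_\tau$-realisability]\label{as:real}
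Each $\pi\in\Pi_\mu$ has a parameter $\theta_\pi\in\mathbb R^N$ with $Q^\pi_\tau=Q_{\theta_\pi}$.
\end{assumption}

Throughout the paper
\[
0<h\leq1,\qquad 0<\tau\lambda\leq1,\qquad \Lambda:=(1-\gamma)\lambda_\beta\in(0,1).
\]
The first lemma shows that a TD step contracts on this whole range of $h$. In \cite{zss}, $h$ is at most of order $(1-\sqrt\gamma)\Lambda$.

\begin{lemma}\label{lem:td}
Let Assumptions \ref{as:eig} and \ref{as:phi} hold. Then for all $\pi\in\Pi_\mu$ and $x\in\mathbb R^N$,
\[
|(I-hG_\pi)x|_2\leq\sqrt{1-h\Lambda}\,|x|_2\leq\Big(1-\frac{h\Lambda}2\Big)|x|_2 .
\]
\end{lemma}
The proof is in Appendix \ref{app:td}.

Without regularisation, realisability of all state-action value functions is strictly weaker than the linear MDP property of \cite{jin}, see \cite{weisz}. With regularisation the two coincide.

\begin{theorem}\label{thm:linear}
Suppose that $\mu$ is not a Dirac measure. Then Assumption \ref{as:real} holds if and only if $c\in\mathcal F$ and $Pv\in\mathcal F$ for every $v\in B_b(S)$. Under Assumptions \ref{as:eig}--\ref{as:real} we also have $P(\cdot|s,a)\leq\lambda_\beta^{-1}\beta P$ for all $(s,a)$.
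\end{theorem}
The proof is in Appendix \ref{app:linear}.

\section{Single loop actor-critic}\label{sec:single}
We begin with the scheme that alternates one TD step and one mirror descent step.

\begin{algorithm}[H]
\caption{Single loop actor-critic \cite{zss}}\label{alg:single}
\begin{algorithmic}[1]
\REQUIRE $h$, $\lambda$, $\theta^0\in\mathbb R^N$, $\pi^0\in\Pi_\mu$
\FOR{$n=0,1,2,\ldots$}
\STATE $\theta^{n+1}\gets\theta^n-hg(\theta^n,\pi^n)$
\STATE $\pi^{n+1}\gets\mathrm{MD}(\pi^n,\theta^{n+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Stability}
The restriction on $\gamma$ in \cite{zss} comes from bounding the relative entropy linearly in the norm of the critic. We show that, after one transition, its growth is sublinear. Let $m(s,w)=\essinf_\mu Q_w(s,\cdot)$ and define
\[
H(s,w)=-\tau\log\int_Ae^{-(Q_w(s,a)-m(s,w))/\tau}\mu(da),\qquad H_R(s)=\sup_{|w|_2\leq R}H(s,w),\qquad\chi(R)=\frac{\|PH_R\|}{R}.
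\]
For stability, the following condition can be used in place of realisability.

\begin{assumption}\label{as:tight}
If Borel sets $F_k\subset S$ decrease to the empty set, then $\sup_{s,a}P(F_k|s,a)\to0$.
\end{assumption}
By the Cauchy--Schwarz inequality, this holds if the measures $P(\cdot|s,a)$ have densities that are bounded in $L^2(\nu)$ for some $\nu\in\mathcal P(S)$. Examples are finite state spaces, and Gaussian transitions with bounded mean and fixed non-degenerate covariance.

\begin{lemma}\label{lem:sub}
Let Assumptions \ref{as:eig} and \ref{as:phi} hold. Suppose that Assumption \ref{as:real} holds, or that Assumption \ref{as:tight} holds, or that $\mu$ has finite support. Then $\chi$ is non-increasing and $\chi(R)\to0$ as $R\to\infty$.
\end{lemma}
The proof is in Appendix \ref{app:sub}. We may therefore fix $R_*>0$ such that
\begin{equation}\label{eq:Rstar}
\|c\|+R\chi(R)\leq\frac{\Lambda R}4\qquad\text{for all }R\geq R_* .
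\end{equation}
This number does not depend on the step sizes or the initial condition. If $\mu$ has finite support and smallest atom $\mu_{\min}$, any positive $R_*\geq4\Lambda^{-1}(\|c\|+\tau\log(1/\mu_{\min}))$ will do.

\begin{theorem}\label{thm:stable}
Let the hypotheses of Lemma \ref{lem:sub} hold and put $R_0=\max\{R_*,|\theta^0|_2,8\tau\Lambda^{-1}\|\log\frac{d\pi^0}{d\mu}\|\}$. Then the iterates of Algorithm \ref{alg:single} satisfy, for all $n$,
\[
|\theta^n|_2\leq R_0,\qquad\tau\|\KL(\pi^n|\mu)\|\leq3R_0 .
\]
Moreover $\limsup_n|\theta^n|_2\leq R_*/2$ and $\limsup_n\tau\|\KL(\pi^n|\mu)\|\leq R_*$.
\end{theorem}
The proof is in Appendix \ref{app:stable}. Assumptions \ref{as:eig} and \ref{as:phi} alone do not give stability.

\begin{theorem}\label{thm:diverge}
For every $\gamma\in(0,1)$ there are an MDP with $c=0$, $\tau=1$ and $N=1$ satisfying Assumptions \ref{as:eig} and \ref{as:phi}, and an initial condition, with the following property. For all $h,\lambda\in(0,1]$, both $|\theta^n|_2$ and $\|\KL(\pi^n|\mu)\|$ tend to infinity along Algorithm \ref{alg:single}.
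\end{theorem}
The proof is in Appendix \ref{app:diverge}.

\subsection{Convergence}
Let Assumptions \ref{as:eig}--\ref{as:real} hold. We measure the error of the actor by the non-negative functions
\[
\Delta_n=V^{\pi^n}_\tau-V^*_\tau,\qquad Y_n=\lambda^{-1}\KL(\pi^*|\pi^n),
\]
and the total error by $\mathcal E_n=\|\Delta_n+Y_n\|+|\theta^n-\theta_{\pi^*}|_2$. We also set
\[
J_n=\frac1{\lambda_\beta}\int(Q^{\pi^n}_\tau-Q^*_\tau)\,d\beta,\qquad L_n=|\theta^n-\theta_{\pi^n}|_2+J_n,\qquad L_*=\frac{2R_*}{\lambda_\beta}.
\]

\begin{lemma}\label{lem:step}
Let Assumptions \ref{as:eig}--\ref{as:real} hold. Put $\varepsilon_n=|\theta^{n+1}-\theta_{\pi^n}|_2$ and $u_n=\frac{\min\{\lambda\varepsilon_n,4\}}{2(1-\gamma)}\varepsilon_n$. Then for all $n$,
\begin{align}
|\theta_{\pi^{n+1}}-\theta_{\pi^n}|_2&\leq J_n-J_{n+1}+2u_n/\lambda_\beta,\label{eq:drift}\\
\Delta_{n+1}+Y_{n+1}&\leq\gamma P_{\pi^*}\Delta_n+(1-\tau\lambda)Y_n+2\varepsilon_n+u_n\quad\text{on }S.\label{eq:actor}
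\end{align}
\end{lemma}
The proof is in Appendix \ref{app:step}.

Inequality \eqref{eq:drift} is the key estimate. It bounds the movement of the critic's target by the decrease in cost, up to a term that is quadratic in the critic error. The decrease telescopes, so $L_n$ becomes a Lyapunov function and no error floor appears. This leads to the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:eig}--\ref{as:real} hold and put $\omega=\min\{\tau\lambda,h\Lambda^2/64\}$. The iterates of Algorithm \ref{alg:single} have the following properties.
\begin{enumerate}
\item[(i)] If $\lambda L_0\leq h\Lambda^2/4$, then for all $n\geq0$
\[
\mathcal E_n\leq\frac4{1-\gamma}\Big(\mathcal E_0+\frac{16L_0}{h\Lambda}\Big)(1-\omega)^n .
\]
\item[(ii)] If $\lambda L_*\leq h\Lambda^2/4$, then for every initial condition there is $C<\infty$ such that $\mathcal E_n\leq C(1-\omega)^n$ for all $n\geq0$.
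\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:main}.

\begin{remark}
Take $\theta^0=0$ and $\pi^0=\mu$. Both $Q^\mu_\tau$ and $Q^*_\tau$ are bounded by $\|c\|/(1-\gamma)$, so \eqref{eq:cover} gives $L_0\leq3\|c\|/\Lambda$. Part (i) then applies whenever $12\lambda\|c\|\leq h\Lambda^3$. This condition involves neither $\tau$ nor $\mu$.
\end{remark}

The asymptotic rate of the value gap is better still.

\begin{theorem}\label{thm:rate}
In either case of Theorem \ref{thm:main}, $\|\Delta_n\|=\mathcal O(\varrho^{2n})$ for every $\varrho\in(1-h\Lambda/2,1)$ with $\varrho\geq1-\tau\lambda$. In particular, if $\tau\lambda<h\Lambda/2$, then
\[
\sup_{s\in S}\big(V^{\pi^n}_\tau(s)-V^*_\tau(s)\big)=\mathcal O\big((1-\tau\lambda)^{2n}\big).
\]
\end{theorem}
The proof is in Appendix \ref{app:rate}.

\begin{remark}
For finite MDPs and exact evaluation, a local rate of this form was found in \cite{liu}. It cannot be improved. Take one state, two actions, $c=0$, $\phi=1$, uniform $\mu$ and $\pi^0\neq\mu$. For any critic the log-odds of $\pi^n$ are $\ell_n=(1-\tau\lambda)^n\ell_0$, and $\Delta_n\sim\tau\ell_n^2/(8(1-\gamma))$.
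\end{remark}

\section{Double loop actor-critic}\label{sec:double}
We now ask what is gained by taking $M(n)\geq1$ TD steps for each policy.

\begin{algorithm}[H]
\caption{Double loop actor-critic \cite{zss}}\label{alg:double}
\begin{algorithmic}[1]
\REQUIRE $h$, $\lambda$, $(M(n))_{n\geq0}$, $\theta^0\in\mathbb R^N$, $\pi^0\in\Pi_\mu$
\FOR{$n=0,1,2,\ldots$}
\STATE obtain $\theta^{n+1}$ from $\theta^n$ by applying $\theta\mapsto\theta-hg(\theta,\pi^n)$ a total of $M(n)$ times
\STATE $\pi^{n+1}\gets\mathrm{MD}(\pi^n,\theta^{n+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Stability}
The schedule plays no role in either the stability theorem or the divergent example.

\begin{theorem}\label{thm:stableM}
Theorems \ref{thm:stable} and \ref{thm:diverge} hold for Algorithm \ref{alg:double} with any schedule $M(n)\geq1$, with the same constants and the same example.
\end{theorem}
The proof is in Appendix \ref{app:M}.

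\subsection{Convergence}
Additional TD steps widen the range of actor step sizes, and a fixed number of them covers the whole range.

\begin{theorem}\label{thm:mainM}
Let Assumptions \ref{as:eig}--\ref{as:real} hold and let $M(n)\geq M\geq1$ for all $n$. Put $q=e^{-Mh\Lambda/2}$ and $\omega=\min\{\tau\lambda,(1-q)\Lambda/32\}$. The iterates of Algorithm \ref{alg:double} have the following properties.
\begin{enumerate}
\item[(i)] If $\lambda L_0\leq Mh\Lambda^2/4$ or $M\geq\frac2{h\Lambda}\log\frac9\Lambda$, then for all $n\geq0$
\begin{equation}\label{eq:general}
\mathcal E_n\leq\frac4{1-\gamma}\Big(\mathcal E_0+\frac{8L_0}{1-q}\Big)(1-\omega)^n .
\end{equation}
\item[(ii)] If $\lambda L_*\leq Mh\Lambda^2/4$, then $\mathcal E_n=\mathcal O((1-\omega)^n)$ for every initial condition.
\end{enumerate}
In both cases $\|\Delta_n\|=\mathcal O(\varrho^{2n})$ for every $\varrho\in(q,1)$ with $\varrho\geq1-\tau\lambda$.
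\end{theorem}
The proof is in Appendix \ref{app:M}.

For $h=1$, $\lambda=1/\tau$ and $M=\lceil\frac2\Lambda\log\frac9\Lambda\rceil$ we get $\omega\geq\Lambda/36$, for every $\tau>0$. The theorem can also be applied from a later iterate, so every schedule with $M(n)\to\infty$ converges linearly. This includes the logarithmic schedule, for which \cite[Theorem 4.5]{zss} gives the rate $\mathcal O(1/n)$.

The last result shows that a restriction on $\lambda/(Mh)$ is needed.

\begin{theorem}\label{thm:cycle}
For every sufficiently small $\zeta>0$ there are an MDP with two states, two actions, $N=2$ and $\tau=\zeta^4$ satisfying Assumptions \ref{as:eig}--\ref{as:real}, and an initial condition, with the following property. Whenever $h\in(0,1]$, $M(n)\equiv M$ and
\[
\zeta^{-2}Mh\leq\lambda\leq1/\tau,
\]
the iterates of Algorithm \ref{alg:double} satisfy $\limsup_n\|\Delta_n\|\geq1/2$.
\end{theorem}
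The proof is in Appendix \ref{app:cycle}.

Taking $M=1$ and letting $h\to0$ on one such MDP shows that the linear dependence on $h$ in Theorem \ref{thm:main} is optimal. Letting $\zeta\to0$ shows that no fixed $M$ works for all MDPs and all $\lambda\leq1/\tau$.

\section{Conclusion and future directions}
Under $Q^\pi_\tau$-realisability, mirror descent actor-critic with one TD step per policy update is stable for every discount factor. It converges linearly, without concentrability, when $\lambda/h$ is below a constant, and it can oscillate when this ratio is large. As in \cite{zss}, all integrals are evaluated exactly, and we make no claim about sampled updates. We have not determined the optimal powers of $\Lambda$, and for general action spaces the radius $R_*$ is given only through the function $\chi$. Convergence for a misspecified critic under Assumption \ref{as:tight} is a further question.

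\appendix

\section{Notation}\label{app:notation}
We write $B_b(E)$ for the bounded Borel functions on $E$, $\|\cdot\|$ for the supremum norm and $|\cdot|_2$ for the Euclidean norm. Probability measures and kernels are denoted by $\mathcal P(E)$ and $\mathcal P(E|E')$. The notation $\pi\propto e^f\mu$ means that $\pi(\cdot|s)$ has $\mu$-density proportional to $e^{f(s,\cdot)}$, and we always use this version of the density. We regard $\KL(\pi|\pi')$ as the function $s\mapsto\KL(\pi(\cdot|s)|\pi'(\cdot|s))$. The relative entropy between Bernoulli laws with means $x$ and $p$ is $\kl(x|p)$.

For $v\in B_b(S)$ and $f\in B_b(S\times A)$ let
\[
Pv(s,a)=\int_Sv(s')P(ds'|s,a),\quad\pi f(s)=\int_Af(s,a)\pi(da|s),\quad P_\pi v=\pi(Pv),\quad P^\pi f=P(\pi f).
\]
Kernels act on measures from the right, so that $\beta P=\int P(\cdot|s,a)\beta(ds,da)$. The state-action occupancy measure is $d^\pi_\beta=(1-\gamma)\sum_{k\geq0}\gamma^k\beta(P^\pi)^k$. It satisfies
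\begin{equation}\label{eq:flow}
d^\pi_\beta=(1-\gamma)\beta+\gamma\,d^\pi_\beta P^\pi .
\end{equation}

\section{Technical Details}
We use the following result from \cite{fisher}, which is restated in \cite[Theorem B.1]{zss}.

\begin{theorem}[Dynamic programming]\label{thm:dpp}
For $v\in B_b(S)$ let $\mathrm T_\tau v=-\tau\log\int_Ae^{-(c+\gamma Pv)/\tau}d\mu$. Then $V^*_\tau$ is the unique bounded fixed point of $\mathrm T_\tau$, and $V^{\pi^*}_\tau=V^*_\tau$ for $\pi^*\propto e^{-Q^*_\tau/\tau}\mu$. For $\pi\in\Pi_\mu$, the function $V^\pi_\tau$ is the unique bounded solution of $v=\pi(c+\gamma Pv)+\tau\KL(\pi|\mu)$.
\end{theorem}

In particular $\pi A^\pi_\tau=0$ and $A^{\pi^*}_\tau=0$. The last equation reads $(I-\gamma P_\pi)V^\pi_\tau=\pi c+\tau\KL(\pi|\mu)$. Subtracting $(I-\gamma P_\pi)V^{\pi'}_\tau$ gives the performance difference identity
\begin{equation}\label{eq:pd}
(I-\gamma P_\pi)(V^\pi_\tau-V^{\pi'}_\tau)=\pi A^{\pi'}_\tau+\tau\KL(\pi|\pi'),\qquad\pi,\pi'\in\Pi_\mu .
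\end{equation}
Under Assumptions \ref{as:eig} and \ref{as:phi} we have $\lambda_\beta|x|_2^2\leq\int Q_x^2\,d\beta\leq|x|_2\int|Q_x|\,d\beta$. Hence
\begin{equation}\label{eq:cover}
\|Q_x\|\leq|x|_2\leq\frac1{\lambda_\beta}\int|Q_x|\,d\beta,\qquad x\in\mathbb R^N .
\end{equation}

\subsection{Proof of Lemma \ref{lem:td}}\label{app:td}
\begin{proof}
Put $f=Q_x$ and $k=\gamma P^\pi f$. Let $\|\cdot\|_d$ and $\inner{\cdot}{\cdot}_d$ refer to $L^2(d^\pi_\beta)$. Then $\inner{x}{G_\pi x}=\inner{f}{f-k}_d$ and $|G_\pi x|_2\leq\|f-k\|_d$. Since $h^2\leq h$,
\[
|x-hG_\pi x|_2^2\leq|x|_2^2-2h\inner{f}{f-k}_d+h\|f-k\|_d^2=|x|_2^2-h\big(\|f\|_d^2-\|k\|_d^2\big).
\]
By Jensen's inequality, $\gamma^2\leq\gamma$ and \eqref{eq:flow},
\[
\|k\|_d^2\leq\gamma\int P^\pi(f^2)\,\mathrm dd^\pi_\beta=\|f\|_d^2-(1-\gamma)\int f^2d\beta\leq\|f\|_d^2-\Lambda|x|_2^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:linear}}\label{app:linear}
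\begin{proof}
Sufficiency follows from $Q^\pi_\tau=c+\gamma PV^\pi_\tau$. For necessity we show that the value functions of admissible policies fill a ball in $B_b(S)$.

Since $A$ is Polish and $\mu$ is not a Dirac measure, there is a Borel set $B$ with $0<\mu(B)<1$. Let $t\in(0,1]$, let $f\in B_b(S)$ satisfy $\|f\|\leq(1-\gamma)/2$, and put $v=V^*_\tau+t(1+f)$. The map $\mathrm T_\tau$ is $\gamma$-Lipschitz and $\mathrm T_\tau(V^*_\tau+t)=V^*_\tau+\gamma t$. Thus $v-\mathrm T_\tau v$ differs from $t(1-\gamma)$ by at most $t(1+\gamma)\|f\|$, and so
\[
0\leq v-\mathrm T_\tau v\leq2t .
\]
Let $\pi_v\propto e^{-(c+\gamma Pv)/\tau}\mu$ and $p(s)=\pi_v(B|s)$. As $\|v\|\leq\|V^*_\tau\|+2$, there is $\delta>0$, independent of $s$, $t$ and $f$, with $\delta\leq p(s)\leq1-\delta$. Now fix $t=\min\{1,\tau\delta^2/4\}$.

On $[p(s),1-\delta/2]$ the function $x\mapsto\kl(x|p(s))$ is continuous and strictly increasing. It starts at $0$ and, by Pinsker's inequality, ends at a value of at least $\delta^2/2\geq 2t/\tau$. So there is a unique $x(s)$ in this interval with $\tau\kl(x(s)|p(s))=(v-\mathrm T_\tau v)(s)$. It is measurable in $s$, because $\{x\leq y\}=\{p\leq y,\ \tau\kl(y|p)\geq v-\mathrm T_\tau v\}$ for $y\in(0,1)$. Define $\pi$ by
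\[
\frac{d\pi}{d\pi_v}(s,a)=\frac{x(s)}{p(s)}\mathbf 1_B(a)+\frac{1-x(s)}{1-p(s)}\mathbf 1_{A\setminus B}(a).
\]
This density is bounded above and away from zero, so $\pi\in\Pi_\mu$. Also $\KL(\pi|\pi_v)=\kl(x|p)$, and therefore
\[
\pi(c+\gamma Pv)+\tau\KL(\pi|\mu)=\mathrm T_\tau v+\tau\KL(\pi|\pi_v)=v .
\]
By Theorem \ref{thm:dpp}, $V^\pi_\tau=v$. Assumption \ref{as:real} now gives $Q^*_\tau+\gamma t(1+Pf)\in\mathcal F$. Subtracting the case $f=0$ and rescaling, we get $Pf\in\mathcal F$ for every $f\in B_b(S)$. Then also $c=Q^*_\tau-\gamma PV^*_\tau\in\mathcal F$. The last claim is \eqref{eq:cover} applied to the non-negative function $P\mathbf 1_F\in\mathcal F$, for Borel $F\subset S$.
\end{proof}

\section{Proofs of Section \ref{sec:single}}
The proofs in this appendix are written for Algorithm \ref{alg:double} with an arbitrary schedule $M(n)\geq1$. Algorithm \ref{alg:single} is the case $M(n)=1$.

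\subsection{Proof of Lemma \ref{lem:sub}}\label{app:sub}
\begin{proof}
The function $H$ is measurable in $s$ and $2$-Lipschitz in $w$, and $0\leq H(s,w)\leq2|w|_2$. The supremum defining $H_R$ can be taken over a countable set, so $H_R$ is measurable.

Fix $s$ and $|u|_2\leq1$, and let $X=Q_u(s,\cdot)-m(s,u)$. The function
\[
R\mapsto H(s,Ru)=-\tau\log\int_Ae^{-RX/\tau}d\mu
\]
is concave on $[0,\infty)$ and vanishes at $0$, so $H(s,Ru)/R$ is non-increasing. For every $\delta>0$ we have $\mu(X\leq\delta)>0$ and $H(s,Ru)\leq R\delta-\tau\log\mu(X\leq\delta)$. Hence $H(s,Ru)/R\downarrow0$. By Dini's theorem the convergence is uniform over the closed unit ball of $\mathbb R^N$. Thus $H_R(s)/R\downarrow0$ for each $s$, and $\chi$ is non-increasing.

For $\delta>0$ the sets $F_k=\{s:H_k(s)>k\delta\}$ decrease to the empty set, and
\[
\chi(k)\leq\delta+2\sup_{s,a}P(F_k|s,a).
\]
This proves the claim under Assumption \ref{as:tight}. If $\mu$ has finite support, then $H\leq\tau\log(1/\mu_{\min})$ and the claim is immediate. If Assumption \ref{as:real} holds and $\mu$ does not have finite support, Theorem \ref{thm:linear} implies Assumption \ref{as:tight}.
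\end{proof}

\subsection{Proof of Theorem \ref{thm:stable}}\label{app:stable}
\begin{proof}
Let $f_0=\log\frac{d\pi^0}{d\mu}$ and $w_0=0$, and define
\[
f_{n+1}=(1-\tau\lambda)f_n,\qquad w_{n+1}=(1-\tau\lambda)w_n+\tau\lambda\theta^{n+1}.
\]
By \eqref{eq:md}, $\pi^n\propto e^{f_n-Q_{w_n}/\tau}\mu$. Since $Q_{w_n}(s,\cdot)\geq m(s,w_n)$ holds $\mu$-almost everywhere, $\tau\log\frac{d\pi^n}{d\mu}(s,\cdot)$ is almost everywhere at most $2\tau\|f_n\|+H(s,w_n)$. Therefore
\begin{equation}\label{eq:klH}
\tau\KL(\pi^n|\mu)(s)\leq2\tau\|f_n\|+H(s,w_n)\leq2\tau\|f_n\|+2|w_n|_2 .
\end{equation}
Suppose that $R\geq\max\{R_*,|w_n|_2\}$. The first inequality in \eqref{eq:klH} and \eqref{eq:Rstar} give
\begin{equation}\label{eq:b}
|b_{\pi^n}|_2\leq\|c\|+R\chi(R)+2\tau\|f_n\|\leq\frac{\Lambda R}4+2\tau\|f_n\| .
\end{equation}
By Lemma \ref{lem:td}, one TD step maps $\theta$ to a point of norm at most $(1-h\Lambda/2)|\theta|_2+h|b_{\pi^n}|_2$. With $a_n=1-(1-h\Lambda/2)^{M(n)}\in[h\Lambda/2,1]$ we obtain
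\begin{equation}\label{eq:absorb}
|\theta^{n+1}|_2\leq(1-a_n)|\theta^n|_2+a_n\Big(\frac R2+\frac{4\tau\|f_n\|}\Lambda\Big).
\end{equation}
For $R=R_0$ the last bracket is at most $R_0$. Induction gives $|\theta^n|_2\leq R_0$ and $|w_n|_2\leq R_0$ for all $n$. Then \eqref{eq:klH} gives $\tau\|\KL(\pi^n|\mu)\|\leq3R_0$.

Let $\bar R=\limsup_n|\theta^n|_2$. Then $\limsup_n|w_n|_2\leq\bar R$. For any $R>\max\{\bar R,R_*\}$, inequality \eqref{eq:absorb} holds for all large $n$. Since $\|f_n\|\to0$, it gives $\bar R\leq R/2$. Hence $\bar R\leq\frac12\max\{\bar R,R_*\}$, that is, $\bar R\leq R_*/2$. The last claim follows from \eqref{eq:klH}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:diverge}}\label{app:diverge}
\begin{proof}
We construct an MDP in which a policy with parameter $w$ steers the process to a state where its relative entropy is about $w/2$.

Let $\epsilon=\gamma^2/30$, $A=[0,\infty)$ and $\mu(da)=e^{-a}da$. Let $S=\{s_0,s_1,s_2\}\sqcup[0,\infty)$ and $\beta=\delta_{s_0}\otimes\mu$. Transitions are deterministic. The state $s_0$ leads to $s_1$, action $a$ at $s_1$ leads to $a^2/(2\epsilon)\in[0,\infty)$, and every other state leads to $s_2$. For $x\in[0,\infty)$ set
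\[
\phi(s_0,a)=\epsilon,\qquad\phi(s_1,a)=\epsilon+\frac\epsilon{1+a},\qquad\phi(x,a)=\mathbf 1_{\{a<x\}},\qquad\phi(s_2,a)=0 .
\]
Assumptions \ref{as:eig} and \ref{as:phi} hold, with $\lambda_\beta=\epsilon^2$.

Consider $\pi_w\propto e^{-w\phi}\mu$ as $w\to\infty$, and let $t=\sqrt{\epsilon w}$. Under $\pi_w(\cdot|s_1)$ the variable $y=(1+a)/t$ has density proportional to $e^{-t(y+1/y)}$ on $[1/t,\infty)$. By Laplace's method it tends to $1$ in probability. So the state $X$ that follows $s_1$ satisfies $X/w\to1/2$ in probability.

At a state $x$ let $p(x)=\pi_w([0,x)|x)$. Then $p(x)\leq\min\{1,e^{x-w}\}$, and the data processing inequality gives
\begin{equation}\label{eq:klx}
\KL(\pi_w|\mu)(x)\geq(1-p(x))x-\log2 .
\end{equation}
Hence $\mathbb E\,p(X)\to0$ and $\mathbb E\KL(\pi_w|\mu)(X)\geq(\frac12-o(1))w$. Since $\phi\geq0$,
\[
G_{\pi_w}\leq\int\phi^2\,\mathrm dd^{\pi_w}_\beta\leq(1-\gamma)(5\epsilon^2+o(1)),\qquad b_{\pi_w}\geq(1-\gamma)\gamma^2\epsilon\big(\tfrac12-o(1)\big)w .
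\]
Also $G_{\pi_w}\leq1$, and Lemma \ref{lem:td} gives $G_{\pi_w}\geq\Lambda/2$. As $\gamma^2/(10\epsilon)=3$, there is $w_0>0$ such that $b_{\pi_w}/G_{\pi_w}\geq2w$ for all $w\geq w_0$.

Start from $\theta^0=w_0$ and $\pi^0=\pi_{w_0}$. Then $\pi^n=\pi_{w_n}$, where $w_{n+1}=(1-\lambda)w_n+\lambda\theta^{n+1}$. Suppose that $\theta^n\geq w_n\geq w_0$. The number $\theta^{n+1}$ is a convex combination of $\theta^n$ and $b_{\pi^n}/G_{\pi^n}$, with weight $1-(1-hG_{\pi^n})^{M(n)}\geq h\Lambda/2$ on the latter. Thus $\theta^{n+1}\geq(1+h\Lambda/2)w_n$, and
\[
\theta^{n+1}\geq w_{n+1}\geq(1+\lambda h\Lambda/2)w_n .
\]
By induction $\theta^n$ and $w_n$ tend to infinity. So does $\|\KL(\pi^n|\mu)\|$, by \eqref{eq:klx} at $x=w_n/2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:step}}\label{app:step}
\begin{proof}
Write $A^n=A^{\pi^n}_\tau$ and $e_n=Q_{\theta^{n+1}}-Q^{\pi^n}_\tau$, so that $\|e_n\|\leq\varepsilon_n$. By \eqref{eq:md}, the function $\log\frac{d\pi^{n+1}}{d\pi^n}+\lambda(A^n+e_n)$ does not depend on the action. Integrating it against $\pi^{n+1}-\pi$, for $\pi\in\Pi_\mu$, gives the three point identity
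\[
\pi^{n+1}A^n+\frac1\lambda\KL(\pi^{n+1}|\pi^n)=\pi A^n+\frac{\KL(\pi|\pi^n)-\KL(\pi|\pi^{n+1})}\lambda+(\pi-\pi^{n+1})e_n .
\]
Put $D_n=(I-\gamma P_{\pi^{n+1}})(\Delta_{n+1}-\Delta_n)$. By \eqref{eq:pd} and $\tau\leq1/\lambda$, $D_n$ is at most the left hand side. Hence
\begin{equation}\label{eq:three}
D_n\leq\pi A^n+\frac{\KL(\pi|\pi^n)-\KL(\pi|\pi^{n+1})}\lambda+(\pi-\pi^{n+1})e_n .
\end{equation}

First take $\pi=\pi^n$. Let $y\in[0,2]$ be the total variation norm of $(\pi^n-\pi^{n+1})(\cdot|s)$. Pinsker's inequality yields
\[
D_n(s)\leq\varepsilon_ny-\frac{y^2}{2\lambda}\leq\min\Big\{\frac{\lambda\varepsilon_n^2}2,2\varepsilon_n\Big\}=(1-\gamma)u_n .
\]
The operator $(I-\gamma P_{\pi^{n+1}})^{-1}$ preserves order, so
\begin{equation}\label{eq:improve}
\Delta_{n+1}-\Delta_n\leq u_n .
\end{equation}
It follows that $Q^{\pi^{n+1}}_\tau-Q^{\pi^n}_\tau\leq u_n$, and therefore
\[
|Q^{\pi^{n+1}}_\tau-Q^{\pi^n}_\tau|\leq Q^{\pi^n}_\tau-Q^{\pi^{n+1}}_\tau+2u_n .
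\]
Integrating against $\beta$ and using \eqref{eq:cover} proves \eqref{eq:drift}.

Next take $\pi=\pi^*$ in \eqref{eq:three}. By \eqref{eq:pd}, $\pi^*A^n=-(I-\gamma P_{\pi^*})\Delta_n-\tau\lambda Y_n$. Thus
\[
D_n\leq-\Delta_n+\gamma P_{\pi^*}\Delta_n+(1-\tau\lambda)Y_n-Y_{n+1}+2\varepsilon_n .
\]
Finally, \eqref{eq:improve} gives $\Delta_{n+1}-\Delta_n=D_n+\gamma P_{\pi^{n+1}}(\Delta_{n+1}-\Delta_n)\leq D_n+u_n$. This proves \eqref{eq:actor}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
Write $x_n=|\theta^n-\theta_{\pi^n}|_2$, so that $L_n=x_n+J_n$. Let $q\in(0,1)$ be any number with $(1-h\Lambda)^{M(n)/2}\leq q$ for all $n$. Realisability gives $g(\theta_\pi,\pi)=0$, that is, $G_\pi\theta_\pi=b_\pi$. Lemma \ref{lem:td} and \eqref{eq:cover} then imply
\begin{equation}\label{eq:basic}
\varepsilon_n\leq qx_n,\qquad|\theta_{\pi^n}-\theta_{\pi^*}|_2\leq J_n,\qquad|\theta^n-\theta_{\pi^*}|_2\leq L_n .
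\end{equation}
We need two further lemmas, both under Assumptions \ref{as:eig}--\ref{as:real}.

\begin{lemma}\label{lem:lyap}
If
\begin{equation}\label{eq:cond}
\min\{\lambda L_0,4\}\leq\frac\Lambda2\Big(\frac1q-1\Big),
\end{equation}
then \eqref{eq:general} holds for this $q$, with $\omega=\min\{\tau\lambda,(1-q)\Lambda/32\}$.
\end{lemma}
\begin{proof}
Put $\sigma=1-q$ and $r=1-\omega$.

\emph{Step 1: $L_n$ is non-increasing.} Suppose that $L_n\leq L_0$. Then $\varepsilon_n\leq qx_n\leq L_0$, and \eqref{eq:cond} gives
\[
\frac{2u_n}{\lambda_\beta}=\frac{\min\{\lambda\varepsilon_n,4\}}\Lambda\,\varepsilon_n\leq\frac\sigma2x_n .
\]
Since $x_{n+1}\leq\varepsilon_n+|\theta_{\pi^{n+1}}-\theta_{\pi^n}|_2$, inequality \eqref{eq:drift} yields
\begin{equation}\label{eq:L}
L_{n+1}\leq qx_n+J_n+\frac\sigma2x_n=L_n-\frac\sigma2x_n .
\end{equation}
By induction both displays hold for all $n$. As $\lambda_\beta\leq1$, we also have $2\varepsilon_n+u_n\leq(2q+\sigma/4)x_n\leq2x_n$.

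\emph{Step 2: the actor.} Note that $r\geq1-\tau\lambda$ and $r-\gamma\geq(1-\gamma)/2$. Fix $s\in S$ and let $\rho=\frac12(\delta_s+\beta P)$. Following \cite{clsw}, define the probability measure
\[
\nu=\Big(1-\frac\gamma r\Big)\sum_{k\geq0}\Big(\frac\gamma r\Big)^k\rho P_{\pi^*}^k .
\]
It satisfies $\gamma\nu P_{\pi^*}=r\nu-(r-\gamma)\rho$ and $\nu\geq\frac{1-\gamma}4\delta_s$. Since $\lambda_\beta J_n=\gamma\int\Delta_n\,d(\beta P)$, we have $\int\Delta_n\,d\rho\geq\lambda_\beta J_n/2$. Let $Z_n=\int(\Delta_n+Y_n)\,d\nu$. Integrating \eqref{eq:actor} against $\nu$ gives
\begin{equation}\label{eq:Z}
Z_{n+1}\leq rZ_n-(r-\gamma)\int\Delta_n\,d\rho+2x_n\leq rZ_n-\frac\Lambda4J_n+2x_n .
\end{equation}

\emph{Step 3: the joint contraction.} Adding $\sigma/8$ times \eqref{eq:Z} to \eqref{eq:L}, we find
\[
L_{n+1}+\frac\sigma8Z_{n+1}\leq\Big(1-\frac\sigma4\Big)x_n+\Big(1-\frac{\sigma\Lambda}{32}\Big)J_n+r\frac\sigma8Z_n\leq r\Big(L_n+\frac\sigma8Z_n\Big).
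\]
Since $Z_0\leq\mathcal E_0$, it follows that
\[
\frac{1-\gamma}4\big((\Delta_n+Y_n)(s)+L_n\big)\leq Z_n+\frac8\sigma L_n\leq r^n\Big(\mathcal E_0+\frac{8L_0}\sigma\Big).
\]
Take the supremum over $s$ and use \eqref{eq:basic}.
\end{proof}

\begin{lemma}\label{lem:enter}
For every initial condition there is $n_0$ with $L_{n_0}\leq L_*$.
\end{lemma}
\begin{proof}
Appendix \ref{app:stable} shows that $|w_n|_2\leq R_*$ for all large $n$. So \eqref{eq:b} gives $\limsup_n|b_{\pi^n}|_2\leq\Lambda R_*/4$. Lemma \ref{lem:td} with $h=1$ gives $|G_\pi x|_2\geq\Lambda|x|_2/2$, and hence $\limsup_n|\theta_{\pi^n}|_2\leq R_*/2$. By \eqref{eq:Rstar}, $Q^*_\tau\geq-\|c\|/(1-\gamma)\geq-\lambda_\beta R_*/4$. Together with Theorem \ref{thm:stable} and $\lambda_\beta\leq1$, this yields
\[
\limsup_nL_n\leq R_*+\frac{R_*}{2\lambda_\beta}+\frac{R_*}4<\frac{2R_*}{\lambda_\beta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
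Take $q=1-h\Lambda/2$. The right hand side of \eqref{eq:cond} is then at least $h\Lambda^2/4$, so (i) follows from Lemma \ref{lem:lyap}. For (ii), apply (i) from the iterate $n_0$ given by Lemma \ref{lem:enter}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}\label{app:rate}
\begin{proof}
Let $q$ be as in Appendix \ref{app:main}, and let $\varrho\in(q,1)$ with $\varrho\geq1-\tau\lambda$. We show that $\|\Delta_n\|=\mathcal O(\varrho^{2n})$ whenever $z_n:=|\theta^n-\theta_{\pi^*}|_2\to0$. The theorem is the case $q=1-h\Lambda/2$.

Let $\ell_n=\log\frac{d\pi^n}{d\pi^*}$ and $v_n=\sup_{s,a,a'}|\ell_n(s,a)-\ell_n(s,a')|$. By \eqref{eq:md}, $\ell_{n+1}$ equals $(1-\tau\lambda)\ell_n-\lambda(Q_{\theta^{n+1}}-Q^*_\tau)$ up to a function of the state. Hence
\[
v_{n+1}\leq\varrho v_n+2\lambda z_{n+1},
\]
and in particular $v_n\to0$. For fixed $s$, put $\psi(t)=\log\pi^*(e^{t\ell_n})(s)$. Its second derivative is a variance of $\ell_n(s,\cdot)$, so $\psi''\leq v_n^2/4$. Therefore
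\[
\KL(\pi^n|\pi^*)(s)=\psi'(1)-\psi(1)=\int_0^1t\psi''(t)\,dt\leq\frac{v_n^2}8 .
\]
Using \eqref{eq:pd} with $\pi'=\pi^*$, and then \eqref{eq:basic}, we obtain
\begin{equation}\label{eq:quad}
\|\Delta_n\|\leq\frac{\tau v_n^2}{8(1-\gamma)},\qquad z_{n+1}\leq qx_n+J_n\leq qz_n+2J_n\leq qz_n+\frac{\tau v_n^2}{4\Lambda}.
\end{equation}
Let $k=2\lambda q/(\varrho-q)$, so that $(2\lambda+k)q=k\varrho$, and put $W_n=v_n+kz_n$. Then $W_{n+1}\leq\varrho W_n+CW_n^2$ for a constant $C$. Since $W_n\to0$, the sequence eventually decays geometrically and so is summable. Consequently
\[
W_n\leq\varrho^nW_0\prod_{j\geq0}(1+CW_j/\varrho)=\mathcal O(\varrho^n).
\]
The first bound in \eqref{eq:quad} completes the proof.
\end{proof}

\section{Proofs of Section \ref{sec:double}}

\subsection{Proofs of Theorems \ref{thm:stableM} and \ref{thm:mainM}}\label{app:M}
\begin{proof}
Appendices \ref{app:stable} and \ref{app:diverge} treat an arbitrary schedule, so they prove Theorem \ref{thm:stableM}.

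For Theorem \ref{thm:mainM}, take $q=e^{-Mh\Lambda/2}$ in Appendix \ref{app:main}. We always have $1/q-1\geq Mh\Lambda/2$. If $M\geq\frac2{h\Lambda}\log\frac9\Lambda$, we also have $1/q-1\geq8/\Lambda$. So either hypothesis in (i) implies \eqref{eq:cond}, and Lemma \ref{lem:lyap} applies. Part (ii) follows by applying (i) from the iterate given by Lemma \ref{lem:enter}. The final claim was proved in Appendix \ref{app:rate}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cycle}}\label{app:cycle}
\begin{proof}
\emph{Step 1: the MDP.} Let $S=\{s_0,s_1\}$ and $A=\{0,1\}$. Let $\mu$ be uniform and $\beta=\delta_{s_0}\otimes\mu$. Every transition leads to $s_1$. Set
\begin{gather*}
\gamma=1-\zeta^3,\qquad\tau=\zeta^4,\qquad\xi(s_0,a)=a,\qquad\xi(s_1,a)=-\tfrac12+\zeta^2a,\\
\phi=\tfrac1{\sqrt2}(1,\xi),\qquad c=\zeta\big(\xi+\tfrac12\big).
\end{gather*}
Assumptions \ref{as:eig} and \ref{as:phi} hold. So does Assumption \ref{as:real}, because $Q^\pi_\tau=c+\gamma V^\pi_\tau(s_1)$ is an affine function of $\xi$. For a policy $\pi$ write $p=\pi(1|s_1)$ and $k=\kl(p|\frac12)\in[0,\log2]$. Then
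\begin{equation}\label{eq:valueex}
V^\pi_\tau(s_1)=p+\zeta k,\qquad V^*_\tau(s_1)\leq\zeta .
\end{equation}

\emph{Step 2: the critic.} Identify $\theta=\sqrt2(x,y)$ with $z=x+iy\in\mathbb C$, so that $Q_\theta=x+y\xi$. The $\mathcal O$ terms below have absolute constants for $|z|\leq2$ and $p\in[0,1]$. Let $v=\pi Q_\theta(s_1)=x-y/2+\zeta^2py$. The residual $D=Q_\theta-\mathrm T^\pi_\tau Q_\theta=Q_\theta-c-\gamma(v+\tau k)$ is
\[
D(s_0,a)=y\big(a+\tfrac12\big)+\mathcal O(\zeta),\qquad D(s_1,a)=\zeta^2(a-p)y+\zeta^3(v-a)-\gamma\zeta^4k .
\]
Therefore
\begin{align*}
\int D\,(1,\xi)\,d\beta&=\big(y,\tfrac34y\big)+\mathcal O(\zeta),\\
\int_AD(s_1,a)\,(1,\xi(s_1,a))\,\pi(da|s_1)&=\zeta^3\big(x-\tfrac y2-p\big)\big(1,-\tfrac12\big)+\mathcal O(\zeta^4).
\end{align*}
Since $d^\pi_\beta=\zeta^3\beta+\gamma\,\delta_{s_1}\otimes\pi(\cdot|s_1)$, it follows that
\[
\sqrt2\,g(\theta,\pi)=\zeta^3\Big(x-p+\frac y2,\ y-\frac{x-p}2\Big)+\mathcal O(\zeta^4).
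\]
Put $\eta=h\zeta^3/2$ and $\alpha=1-i/2$. One TD step is then
\begin{equation}\label{eq:euler}
z\mapsto z-\eta\big(\alpha(z-p)+\mathcal O(\zeta)\big).
\end{equation}
For small $\zeta$ we have $|1-\eta\alpha|\leq1-0.9\eta$, while $|\alpha|<1.2$. So the disc $|z|\leq2$ is invariant, and each step in it has length at most $4\eta$.

\emph{Step 3: the actor.} Define the open subset of this disc
\[
U=\{re^{-\alpha t}:1<r<2,\ 1<t<3\}.
\]
Let $y_n$ be the $y$-coordinate of $\theta^n$. Start the critic at any point of $U$, and take $\pi^0\propto e^{-w_0\xi/\tau}\mu$ with $w_0=y_0$. By \eqref{eq:md},
\[
\pi^n(1|s_1)=\frac1{1+e^{w_n/\zeta^2}},\qquad w_{n+1}=(1-\tau\lambda)w_n+\tau\lambda y_{n+1}.
\]
By the hypothesis on $\lambda$, the critic moves by at most $4M\eta=2Mh\zeta^3\leq2\zeta\tau\lambda\leq2\zeta$ during one inner loop. As $w_{n+1}-y_{n+1}=(1-\tau\lambda)(w_n-y_{n+1})$, induction gives $|w_n-y_n|\leq2\zeta$. Thus $|w_n-\Imag z|\leq4\zeta$ throughout the $n$-th inner loop. Since $e^{-1/\zeta}\leq\zeta$, the value of $p$ used in any TD step from a point $z$ satisfies
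\begin{equation}\label{eq:relay}
p\in[0,1],\qquad\big|p-\mathbf 1_{\{\Imag z<0\}}\big|\leq\zeta\quad\text{whenever }|\Imag z|\geq5\zeta .
\end{equation}

\emph{Step 4: the limiting dynamics.} Consider Lipschitz curves which satisfy, for almost every $t$,
\begin{equation}\label{eq:incl}
\dot z=-\alpha(z-p(t)),\qquad p(t)\in[0,1],\qquad p(t)=\mathbf 1_{\{\Imag z(t)<0\}}\ \text{ if }\Imag z(t)\neq0 .
\end{equation}
Here $\dot y=\frac12(x-p)-y$. Whatever the value of $p$, this is negative near real points with $x<0$ and positive near real points with $x>1$. Every solution therefore crosses the real axis immediately at such points.

Let $T=6.28\ldots$ be the least positive number with $e^{iT/2}=-1$, and let $\kappa=e^{-T}$. Take a solution starting at $re^{-\alpha t_0}\in\overline U$, with $r\in[1,2]$ and $t_0\in[1,3]$. It spirals about $0$ in the upper half plane and reaches $-\kappa r$ at time $T-t_0$. It then follows the arc
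\[
t\mapsto1-(1+\kappa r)e^{-\alpha t},\qquad0\leq t\leq T,
\]
through the lower half plane. At the midpoint of this arc $\Imag z<-e^{-T/2}<-1/25$. The arc ends at $r'=1+\kappa(1+\kappa r)\in(1,2)$, and two time units later the solution is at $r'e^{-2\alpha}\in U$. So before time $14$, every solution from $\overline U$ visits the open set $U'=\{\Imag z<-1/25\}$ and afterwards visits $U$.

\emph{Step 5: return to the algorithm.} We claim that the following holds for all sufficiently small $\zeta$ and all $\eta\in(0,\zeta^3/2]$. Every sequence which starts in $U$ and obeys \eqref{eq:euler} and \eqref{eq:relay} visits $U'$ and afterwards returns to $U$.

Suppose not, and take counterexamples with $\zeta\to0$. In each of them place the $j$-th point at time $j\eta$. Interpolate $z$ linearly and $p$ by a step function. The curves are bounded and $4$-Lipschitz. Along a subsequence they converge uniformly on $[0,14]$, and the step functions converge weakly in $L^2(0,14)$. Passing to the limit in the summed form of \eqref{eq:euler} gives the differential equation in \eqref{eq:incl}. Uniform convergence and \eqref{eq:relay} give the conditions on $p$. The limit starts in $\overline U$, so by Step 4 it visits $U'$ and then $U$. These sets are open and the mesh tends to zero. The sequences far enough along the subsequence therefore do the same, which is a contradiction.

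Fix $\zeta\leq1/125$ for which the claim holds. Applying the claim repeatedly shows that the TD iterates visit $U'$ infinitely often. By \eqref{eq:relay}, $\pi^n(1|s_1)\geq1-\zeta$ for infinitely many $n$. For these $n$, \eqref{eq:valueex} gives $\Delta_n(s_1)\geq1-2\zeta\geq1/2$.
\end{proof}

\end{document}
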